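# The cost of online standardization in sequential linear regression

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, linear regression, online standardization, lower bound, heavy tails, averaging.

## 1 Abstract

Duarte, Monnez and Albuisson proved the almost sure convergence of stochastic gradient processes whose data are standardized by running means and variances. The present study determines how fast such processes can estimate the regression slope. Suppose that the slope is not zero and that the noise is independent of the regressors, with tails of order $t^{-r}$, $2<r<4$. Least squares then converges at the rate $n^{-1/2}$. We prove that no procedure which is affine in the online standardized responses, and returns to the original units with the current variances, converges faster than $n^{-r/(r+4)}$. This covers all deterministic choices of step-sizes, batch sizes, momentum and averaging weights. The bound is attained when the regressors have tails no heavier than the noise. For independent noise and finite variances only, the best rate exponent that can be guaranteed is $1/3$. When moments of order 4 exist, we obtain the limit law of smoothly weighted averages and the exact infimum of their asymptotic risk. This infimum exceeds the risk of least squares whenever the data have a density and the slope is not zero.

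## 2 Introduction

Throughout, $A'$ is the transpose of $A$ and "a.s." stands for almost surely. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $((R_i,S_i),i\ge1)$ be an i.i.d. sample of a random vector $(R,S)$ in $\mathbb R^p\times\mathbb R$. It is always assumed that moments of order 2 exist, that $B=Covar[R]$ is positive definite and that $S$ is not constant. Denote $\theta$ the slope of the least squares regression of $S$ on $R$, $\varepsilon$ its residual, and $\lambda$ the smallest eigenvalue of $B$.

For the first $k$ observations, let $\bar R_k$ and $\bar S_k$ be the means, $s_k^2$ the unbiased empirical variance of $S$, and $\Gamma_k$ the diagonal matrix of the inverse empirical standard deviations of $R$. A zero standard deviation, which a.s. occurs finitely often, is replaced by any positive constant. With one observation per step, the basic process of Duarte, Monnez and Albuisson [1] is

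$$X_k=X_{k-1}-a_k\tilde R_k\left(\tilde R_k'X_{k-1}-\tilde S_k\right),\qquad \tilde R_k=\Gamma_{k-1}(R_k-\bar R_{k-1}),\quad \tilde S_k=\frac{S_k-\bar S_{k-1}}{s_{k-1}}.\tag{1}$$

It is run for $k>n_0\ge2$, and $X_k$ is a fixed vector for $k\le n_0$. After $n$ observations, the output $Y_n$ is $X_n$ or an average of the iterates. As in section 6 of [1], the slope is estimated by

$$\Theta_n=s_n\Gamma_nY_n.\tag{2}$$

Since (1) does not depend on the units, these are chosen so that $S$ and the components of $R$ have mean 0 and variance 1. Thus $S=\theta'R+\varepsilon$.

Three processes are studied in [1]: process (1) with a variable step-size, its average with a constant step-size, and a process that updates the whole empirical correlation matrix. Their a.s. convergence is proved under moments of order 4, and the third performs best in experiments. No rate is given for online standardized data. With raw data, averaging attains the asymptotic covariance of least squares under classical assumptions [2]. It is therefore natural to ask whether the first two processes can be tuned to do the same.

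In general they cannot. The results are the following.

- In section 3, a lower bound is proved for every procedure that is affine in the standardized responses, when $\varepsilon$ is independent of $R$ and $\theta\ne0$. If $E[\varepsilon^4]=\infty$, none is $\sqrt n$-consistent. If $\varepsilon$ has tails of order $t^{-r}$, $2<r<4$, none is faster than $n^{-r/(r+4)}$, even if it is tuned with knowledge of the distribution.
- In section 4, process (1) is shown to attain this rate when $(R,S)$ has tails $O(t^{-r})$ and $R\varepsilon$ has finite variance. Without the tail condition, the step-size $k^{-2/3}$ used in [1] gives the rate $n^{-1/3}$, whose exponent cannot be improved. An example shows that leaving the response unscaled does not help the last iterate.
- In section 5, under moments of order 4, the limit law of smoothly weighted averages is obtained. The smallest excess over the risk of least squares equals the gap in a Cauchy–Schwarz inequality.
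- In section 6, the third process of [1], with a constant step-size, is shown to be within $O_P(1/n)$ of least squares. For the heavy-tailed noises above, it is thus faster than the first two by a power of $n$.

The closest earlier observation is due to van Hasselt et al. [3]. They noted that updating the scale of the response alters the predictions already learned, showed the effect in experiments with rare large responses, and corrected it by rescaling the weights. Ross, Mineiro and Langford [4] proved regret bounds for updates that are invariant to the scales of the regressors. Lalloué, Monnez and Albuisson [5] extended the a.s. convergence of [1] to logistic regression. Larsson [6] compared standardized and unscaled training under a finite budget. An and Huo [7] studied when a data-driven preconditioner preserves the central limit theorem of [2], and Wei, Zhu and Wu [8] studied weighted averages. In these last two settings the point to be estimated is fixed, whereas online standardization moves it. The balance between noise and lag is classical when tracking a moving parameter [9], but here the data are stationary and the algorithm itself creates the motion. To our knowledge, neither the rate $n^{-r/(r+4)}$ nor the constant of section 5 has been obtained before.

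## 3 Lower bound for processes that standardize each observation once

Fix a horizon $n$. An *affine procedure* is an estimator (2) with

$$Y_n=A_0+\sum_{i=1}^nA_i\,\frac{S_i-\bar S_{\tau(i)}}{s_{\tau(i)}}.$$

The $\tau(i)$ are deterministic integers with $2\le\tau(i)\le\max(i,n/2)$. The vectors $A_i\in\mathbb R^p$ are arbitrary measurable functions of $R_1,\dots,R_n$ and $S_1,\dots,S_{\lfloor n/2\rfloor}$. They may depend on $n$ and on the distribution of $(R,S)$.

By induction, the iterates of (1) have this form. So do the processes of sections 3 and 4 of [1] with any deterministic step-sizes and batch sizes, $\tau(i)$ being the number of observations that precede the batch of $i$. The class also contains their variants with momentum or with signed or matrix averaging weights, as well as recursive least squares applied to the pairs $(\tilde R_i,\tilde S_i)$.

### 3.1 Lemma

The Paley–Zygmund inequality is used in the form $P(Q\ge uE[Q])\ge(1-u)^2E[Q]^2/E[Q^2]$, for $Q\ge0$ and $0<u<1$.

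**Lemma 1** *Let $\omega=(\omega_i)$ be a finite family of independent uniform signs and $f=\sum b_i\omega_i+\psi(\omega)$, with $b\neq0$. Suppose that changing $\omega_i$ alone changes $\psi$ by at most $d_i$, and that $\sum d_i^2\le\|b\|^2/64$. Then $P(|f-t|\ge\|b\|/4)\ge1/8$ for every real $t$.*

*Proof of Lemma 1.* Let $Z=\sum b_i\omega_i+E[\psi]-t$. Then $E[Z^2]\ge\|b\|^2$ and $E[Z^4]\le3E[Z^2]^2$, so $P(|Z|\ge\|b\|/2)\ge3/16$. By the Efron–Stein inequality [10], $Var[\psi]\le\frac14\sum d_i^2$. Hence $P(|\psi-E[\psi]|\ge\|b\|/4)\le1/16$, and the result follows by subtraction. ■

### 3.2 Theorem

Denote $\mu(K)=E[\varepsilon^4 1_{\{|\varepsilon|\le K\}}]$. The assumptions are:

(H1a) $\varepsilon$ is independent of $R$, and $\theta^j\ne0$ for some index $j$.

(H2a) $E[\varepsilon^4]=\infty$.

(H3a) $K_n\to\infty$, and $K_n^8\le n^2\mu(K_n)$ for $n$ large.

**Theorem 2** *Under H1a, H2a and H3a, there exists $\kappa>0$ such that, for all large $n$ and every affine procedure,*

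$$P\left(|\Theta_n^j-\theta^j|\ge\kappa\,\frac{\mu(K_n)^{1/4}}{\sqrt n}\right)\ge\kappa.$$

Only a short final window of observations is used in the proof. A procedure that gives this window much weight inherits its noise. A procedure that gives it little weight cannot compensate for the change that it causes in $s_n$.

*Proof of Theorem 2.* Write $K=K_n$ and $\mu=\mu(K)$, and define

$$L=\lceil n/\sqrt\mu\,\rceil,\qquad m=n-L,\qquad W=\{m+1,\dots,n\}.$$

As $\mu\to\infty$, $L=o(n)$. As $\mu\le K^2$, H3a gives $\mu\le n^{2/3}$, so $L\to\infty$. It therefore suffices to obtain an error of at least $cL^{-1/2}$ with probability at least $c$. All constants and $o(1)$ terms below are deterministic and do not depend on the procedure.

Step 1: reduction to the window.

Let $\mathcal H$ be the $\sigma$-field generated by $R_1,\dots,R_n,S_1,\dots,S_m$. For $i\in W$, put $y_i=S_i-\bar S_m=z_i+\varepsilon_i$, where $z_i=\theta'R_i-\bar S_m$ is $\mathcal H$-measurable and $\varepsilon_i$ is independent of $\mathcal H$.

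If $i\in W$ and $\tau(i)<m$, the $i$-th standardized response is an affine function of $y_i/s_m$ with $\mathcal H$-measurable coefficients. We may thus suppose $\tau(i)\ge m$ on $W$ and write

$$\Theta_n^j=f(y)=c_0\frac{s_n}{s_m}+\sum_{l\in W}c_l\frac{s_n}{s_{\tau(l)}}\left(S_l-\bar S_{\tau(l)}\right),$$

where $c_0$ and the $c_l$ are $\mathcal H$-measurable. Denote $\rho^2=\sum_{l\in W}c_l^2$ and $\beta=\rho\sqrt L$.

By the law of large numbers, the event $\{1/2\le s_m\le2,\ \sum_Wz_i^2\le2L\}$ has probability tending to 1. From now on we condition on $\mathcal H$ and work on this event.

Step 2: symmetrization.

Represent $\varepsilon_i$, $i\in W$, as one of two independent copies $\varepsilon_i^+,\varepsilon_i^-$ of $\varepsilon$, selected by an independent uniform sign $\omega_i$. Put $y_i^\pm=z_i+\varepsilon_i^\pm$ and $y_i^*=\max(|y_i^+|,|y_i^-|)$. Choose $d>0$ such that $\pi_0=P(d\le|\varepsilon^+-\varepsilon^-|\le1/d)>0$. Define

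$$J_1=\{i\in W:\ d\le|\varepsilon_i^+-\varepsilon_i^-|\le1/d\},$$

$$J_2=\{i\in W:\ |z_i|\le2,\ |\varepsilon_i^-|\le2,\ 10\le|\varepsilon_i^+|\le K\}.$$

The variable $\sum_{J_1}c_i^2$ lies in $[0,\rho^2]$ and has mean $\pi_0\rho^2$. So, with probability at least $\pi_0/2$,

$$\sum_{J_1}c_i^2\ge\pi_0\rho^2/2.\tag{3}$$

Let $Q=\sum_{J_2}(\varepsilon_i^+)^4$. At least $L/2$ indices satisfy $|z_i|\le2$, and $P(|\varepsilon|\le2)\ge3/4$. Hence $E[Q]\ge\frac38L(\mu-10^4)\ge L\mu/3$ for $n$ large. Moreover $Var[Q]\le K^4E[Q]$, and H3a gives $K^4\le n\sqrt\mu\le L\mu\le3E[Q]$. By the Paley–Zygmund inequality, with probability at least $1/16$,

$$Q\ge L\mu/6.\tag{4}$$

Let $\pi=\min(\pi_0/2,1/16)$. By Markov's inequality, there is a constant $H$ such that, with probability at least $1-\pi/2$,

$$\sum_W(y_i^*)^2\le HL,\qquad\sum_Wc_i^2(\varepsilon_i^+-\varepsilon_i^-)^2\le H\rho^2.\tag{5}$$

Thus (5) holds together with (3) with probability at least $\pi/2$, and likewise together with (4). We now also condition on the pairs $(\varepsilon_i^+,\varepsilon_i^-)$ and suppose (5).

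Step 3: estimate of the derivatives of $f$.

Consider the box of the vectors $y$ such that each $y_i$ lies between $y_i^-$ and $y_i^+$. For $m\le k\le n$, with sums over $m<i\le k$,

$$\bar S_k-\bar S_m=\frac1k\sum y_i,\qquad(k-1)s_k^2=(m-1)s_m^2+\sum y_i^2-\frac1k\Big(\sum y_i\Big)^2.$$

By (5), $\bar S_k-\bar S_m=O(L/n)$ and $s_k/s_m=1+O(L/n)$, uniformly on the box. For $i\le k$, the derivatives with respect to $y_i$ are

$$\partial_i\bar S_k=\frac1k,\qquad\partial_is_k=\frac{y_i-(\bar S_k-\bar S_m)}{(k-1)s_k},$$

and they vanish for $i>k$. By the Cauchy–Schwarz inequality, $\sum_W|c_l|(1+|S_l-\bar S_{\tau(l)}|)\le C\beta$. It follows that, on the box, $|f-c_0s_n/s_m|\le C\beta$ and

$$\left|\partial_if-c_i-\frac{c_0y_i}{ns_m^2}\right|\le o(1)|c_i|+\big(C\beta+o(1)|c_0|\big)\frac{1+|y_i|}n.\tag{6}$$

If $|f-\theta^j|>|\theta^j|/2$ on the whole box, the required error occurs for all signs. Otherwise

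$$\tfrac13|\theta^j|-C\beta\le|c_0|\le C(1+\beta).\tag{7}$$

Suppose (7). Let $\eta\in(0,1)$ be a constant, to be fixed in step 4.

Step 4: the case $\beta\le\eta$.

Suppose (4), and fix the signs outside $J_2$. For $\eta$ small, (7) gives $c\le|c_0|\le C$. Write

$$f=\frac{c_0}{2ns_m^2}\sum_Wy_i^2+\psi.$$

Up to a constant, the first term is $\sum_{J_2}b_i\omega_i$, with $b_i=c_0((y_i^+)^2-(y_i^-)^2)/(4ns_m^2)$. For $i\in J_2$, $|y_i^-|\le4$ and $|y_i^+|\ge\frac45|\varepsilon_i^+|\ge8$. Therefore, as $L^2\mu\ge n^2$,

$$|b_i|\ge c\,(y_i^+)^2/n,\qquad\|b\|^2\ge cQ/n^2\ge c/L.$$

Integrating (6) between $y_i^-$ and $y_i^+$ shows that changing $\omega_i$ changes $\psi$ by at most

$$d_i=2|c_i||\varepsilon_i^+-\varepsilon_i^-|+(C\eta+o(1))|b_i|.$$

By (5) and $\rho^2\le\eta^2/L$, we obtain $\sum d_i^2\le(C\eta^2+o(1))\|b\|^2$, where $C$ does not depend on $\eta$. Fix $\eta$ small enough for Lemma 1 to apply. Then $|f-\theta^j|\ge cL^{-1/2}$ with probability at least $1/8$.

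Step 5: the case $\beta>\eta$.

Suppose (3), and fix the signs outside $J_1$. As $\eta$ is now fixed, (7) gives $|c_0|\le C\beta$. Write $f=\sum_Wc_iy_i+\psi$. Here $b_i=c_i(\varepsilon_i^+-\varepsilon_i^-)/2$, so $\|b\|^2\ge c\rho^2\ge c/L$. By (6), we can take

$$d_i=\frac1d\left(o(1)|c_i|+C\beta\,\frac{1+y_i^*}n\right).$$

By (5), $\sum d_i^2\le o(1)\rho^2+C\rho^2L^2/n^2=o(1)\|b\|^2$. Lemma 1 gives the same conclusion as in step 4.

Removing the conditionings, the error is at least $cL^{-1/2}$ with probability at least $(1-o(1))\pi/16$. ■

### 3.3 Application to linear regression with heavy-tailed noise

For $2\le r<4$, denote from now on

$$\delta_n=n^{-r/(r+4)}.$$

**Corollary 3** *Suppose H1a.*

*1) If $E[\varepsilon^4]=\infty$, then $\sqrt n(\Theta_n-\theta)$ is not tight for any sequence of affine procedures.*

*2) If $2<r<4$ and $ct^{-r}\le P(|\varepsilon|>t)\le Ct^{-r}$ for $t$ large, there exists $\kappa>0$ such that $P(\|\Theta_n-\theta\|\ge\kappa\delta_n)\ge\kappa$ for all large $n$ and every affine procedure.*

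*Proof of Corollary 3.* For 1), take $K_n=n^{1/4}$ and note that $\mu(K_n)\to\infty$. For 2), $P(uK<|\varepsilon|\le K)\ge K^{-r}$ for a small fixed $u$ and $K$ large, so $\mu(K)\ge cK^{4-r}$. Then $K_n=c_1n^{2/(r+4)}$ satisfies H3a for $c_1$ small, and $\mu(K_n)^{1/4}n^{-1/2}\ge c\delta_n$. ■

## 4 Rate of a process with a variable step-size

In the units in use after $k$ observations, the slope is $\theta_k=\Gamma_k^{-1}\theta/s_k$. Define

$$e_k=X_k-\theta_k,\qquad\Delta_k=\theta_k-\theta_{k-1},\qquad\tilde\varepsilon_k=(\varepsilon_k-\bar\varepsilon_{k-1})/s_{k-1}.$$

As $\tilde S_k=\tilde R_k'\theta_{k-1}+\tilde\varepsilon_k$, (1) and (2) give

$$e_k=(I-a_k\tilde R_k\tilde R_k')e_{k-1}+a_k\tilde R_k\tilde\varepsilon_k-\Delta_k,\qquad\Theta_n-\theta=s_n\Gamma_n(Y_n-\theta_n),\tag{8}$$

and $s_n\Gamma_n\to I$ a.s.

### 4.1 Lemma

Denote $Z=(R',S)'$ and $U=1+\|Z\|^2$, with sample values $Z_k$ and $U_k$. Let $v_k$ be the vector of the empirical variances of $Z$, $\mathbf 1$ the vector of ones, and $\phi(x)=\min(x,x^2)$. Let $T_k$ be the $\sigma$-field of the observations before time $k$, and $B_k=E[\tilde R_k\tilde R_k'|T_k]$.

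**Lemma 4** *Suppose $E[\|R\|^2\varepsilon^2]<\infty$. For $k>n_0$, on the event $\{\|v_{k-1}-\mathbf 1\|\le1/2,\ \|\bar Z_{k-1}\|\le1\}$:*

*1) $B_k\succeq\frac\lambda2I$ and $\|\tilde R_k\|^2\le CU_k$;*

*2) $\|E[\tilde R_k\tilde\varepsilon_k|T_k]\|\le C\|\bar Z_{k-1}\|^2$ and $E[\|\tilde R_k\tilde\varepsilon_k\|^2|T_k]\le C$;*

*3) $\|\Delta_k\|\le CU_k/k$ and*

$$\|E[\Delta_k|T_k]\|\le\frac Ck\left(\|v_{k-1}-\mathbf 1\|+\|\bar Z_{k-1}\|^2+\frac1k\right)+CE[\phi(U/k)].$$

*Proof of Lemma 4.* Since $E[R\varepsilon]=0$,

$$B_k=\Gamma_{k-1}(B+\bar R_{k-1}\bar R_{k-1}')\Gamma_{k-1},\qquad E[\tilde R_k\tilde\varepsilon_k|T_k]=\Gamma_{k-1}\bar R_{k-1}\bar\varepsilon_{k-1}/s_{k-1}.$$

With $\|\tilde R_k\|\le C(1+\|R_k\|)$ and $|\tilde\varepsilon_k|\le C(1+|\varepsilon_k|)$, this gives 1) and 2).

We have $\theta_k=\Psi(v_k)$, where $\Psi^j(v)=\theta^j(v^j/v^{p+1})^{1/2}$. Componentwise,

$$v_k-v_{k-1}=\frac{(Z_k-\bar Z_{k-1})^2}k-\frac{v_{k-1}}{k-1}.$$

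Hence $v_k\ge1/4$, this increment has norm at most $CU_k/k$, and its conditional mean is $(\mathbf 1+\bar Z_{k-1}^2)/k-v_{k-1}/(k-1)$. For $\|v-\mathbf 1\|\le1/2$ and $v+h\ge1/4$,

$$\|\Psi(v+h)-\Psi(v)-D\Psi(v)h\|\le C\phi(\|h\|).$$

This follows from Taylor's formula if $\|h\|\le1$, and from $\|\Psi(v+h)\|\le C\|h\|$ otherwise. As $D\Psi(v)$ is bounded, 3) follows. ■

### 4.2 Theorem

The assumptions are:

(H1b) $E[\|R\|^2\varepsilon^2]<\infty$.

(H2b) Either $r=2$, or $2<r<4$ and $P(\|Z\|>t)=O(t^{-r})$.

(H3b) $a_k\sim ak^{-2r/(r+4)}$, with $a>0$.

**Theorem 5** *Under H1b, H2b and H3b, with $Y_n=X_n$, we have $\Theta_n-\theta=O_P(\delta_n)$.*

*Proof of Theorem 5.*

Step 1: localization.

Let $G_k$ be the event that $\|e_N\|\le M$ and that, for $N\le l\le k$,

$$\|v_l-\mathbf 1\|\le\min(1/2,\,l\delta_l^3),\qquad\|\bar Z_l\|^2\le l^{-3/4}.$$

The Marcinkiewicz–Zygmund law states that the mean of $l$ centered i.i.d. variables in $L^q$, $1\le q<2$, is a.s. $o(l^{1/q-1})$. It implies that both inequalities hold a.s. for $l$ large. Indeed $l\delta_l^3=l^{-(2r-4)/(r+4)}$, which equals 1 for $r=2$, and $(2r-4)/(r+4)<1-2/r$ for $2<r<4$. Choosing $N$ and then $M$ large, $G=\bigcap_kG_k$ has probability arbitrarily close to 1.

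As $x\to0$, $E[\phi(xU)]=o(x)$ by dominated convergence. Also $E[\phi(xU)]\le Cx^{r/2}$, by integration of the tail if $r>2$ and because $E[U]<\infty$ if $r=2$. Note that

$$a_k\sim a\delta_k^2,\qquad k^{-r/2}\le\delta_k^3,\qquad k^{-1/2}\le\delta_k,\qquad(k\delta_k)^{-r/2}=\delta_k^2.$$

Put $u_k=e_k-e_{k-1}$. By (8) and Lemma 4, on $G_{k-1}$,

$$\|E[u_k|T_k]+a_kB_ke_{k-1}\|\le C\delta_k^3.$$

Step 2: a Lyapunov function with linear growth.

The increments need not have a variance, so we use $V_k=(\delta_k^2+\|e_k\|^2)^{1/2}$. Write $V=V_{k-1}$. Then

$$V_k\le\left(\delta_{k-1}^2+\|e_{k-1}+u_k\|^2\right)^{1/2}\le V+\frac{e_{k-1}'u_k}V+2V\phi\left(\frac{\|u_k\|}V\right).$$

Indeed the remainder after the linear term is at most $\|u_k\|^2/(2V)$ by concavity of the square root, and at most $2\|u_k\|$ by the Lipschitz property.

On $G_{k-1}$, as $\|e_{k-1}\|^2/V\ge V-\delta_{k-1}$, the linear term has conditional mean at most $-\frac\lambda2a_kV+C\delta_k^3$. Moreover

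$$\|u_k\|\le Ca_kU_kV+a_k\|\tilde R_k\tilde\varepsilon_k\|+CU_k/k.$$

Now $\phi(x+y+z)\le9(\phi(x)+\phi(y)+\phi(z))$, the function $V\mapsto V\phi(x/V)$ is non-increasing, and $V\ge\delta_k$. So the remainder has conditional mean at most

$$C\left(VE[\phi(a_kU)]+\frac{a_k^2}{\delta_k}+\delta_kE\Big[\phi\Big(\frac U{k\delta_k}\Big)\Big]\right)\le o(a_k)V+C\delta_k^3.$$

Step 3: conclusion.

For $N$ large and $k>N$, step 2 gives

$$E[V_k1_{G_k}]\le(1-\lambda a_k/4)E[V_{k-1}1_{G_{k-1}}]+C\delta_k^3.$$

Since $\delta_{k-1}/\delta_k=1+o(a_k)$, the sequence $x_k=E[V_k1_{G_k}]/\delta_k$ satisfies $x_k\le(1-\lambda a_k/8)x_{k-1}+Ca_k$. It is therefore bounded. Thus $e_n=O_P(\delta_n)$, and (8) ends the proof. ■

**Remark 1** *H1b holds whenever $\varepsilon$ is independent of $R$. So $\delta_n$ is the exact optimal rate of affine procedures in part 2 of Corollary 3, provided that $P(\|R\|>t)=O(t^{-r})$. For $r=2$, the step-size $(1+k)^{-2/3}/p$ of the experiments in [1] gives the rate $n^{-1/3}$ under H1b alone. Letting $r$ decrease to 2 in Corollary 3 shows that no larger exponent can be guaranteed.*

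### 4.3 The case where only the regressors are scaled

Suppose that $s_k$ is replaced by 1 in (1) and (2). Theorem 5 remains true, with $\Psi^j(v)=\theta^j\sqrt{v^j}$ in Lemma 4. Theorem 2 no longer applies, but heavy-tailed regressors produce the same bound for the last iterate.

**Proposition 6** *Let $p=1$ and $\theta\neq0$. Let $\varepsilon$ be a non-degenerate Gaussian variable independent of $R$. Let $R$ be symmetric, with $P(|R|>t)=(t/t_0)^{-r}$ for $t\ge t_0$ and $2<r<4$. Take $s_k\equiv1$ and $Y_n=X_n$. There exists $\kappa>0$ such that $P(|\Theta_n-\theta|\ge\kappa\delta_n)\ge\kappa$ for all large $n$ and all deterministic step-sizes $a_k\ge0$, which may depend on $n$.*

*Proof of Proposition 6.* Let $L=\lceil\delta_n^{-2}\rceil$, $m=n-L$ and $\nu_k=\Gamma_k^{-1}$. Note that $L^{2/r}/n\sim\delta_n$.

Step 1: motion of the scale.

For $m\le k\le n$,

$$(k-1)(\nu_k^2-\nu_m^2)=\sum_{m<i\le k}(R_i^2-1)+(k-m)(1-\nu_m^2)-k\bar R_k^2+m\bar R_m^2.$$

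By the functional stable limit theorem [11], the process of the first $L$ partial sums of $R_i^2-1$, divided by $L^{2/r}$, converges to a non-degenerate $(r/2)$-stable process. In particular its maximum modulus is tight. The second term is therefore $O_P(Ln^{2/r-1})=o_P(L^{2/r})$. The last two terms are $O_P(1)$, uniformly in $k$, by Kolmogorov's inequality. Hence

$$\max_{m\le k\le n}|\nu_k-\nu_m|=O_P(\delta_n),\qquad\nu_n-\nu_m=\delta_n(D_n+o_P(1)),\tag{9}$$

where $D_n$ is independent of $R_1,\dots,R_m$ and has a continuous limit distribution.

Step 2: conditioning on the regressors.

Let $\Pi_k=\prod_{k<i\le n}(1-a_i\tilde R_i^2)$. The variables $\varepsilon_k-\bar\varepsilon_{k-1}$ are Gaussian and uncorrelated, hence independent. By (8), given the regressors, $e_n$ is Gaussian with variance at least $c\sum_{k>m}a_k^2\tilde R_k^2\Pi_k^2$ and mean

$$e_n^0=\Pi_me_m^0-\theta\sum_{m<k\le n}\Pi_k(\nu_k-\nu_{k-1}),$$

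where $e_m^0$ depends only on $R_1,\dots,R_m$.

With probability tending to 1, $1/2\le\nu_k\le2$ and $|\bar R_k|\le t_0/2$ for $m\le k\le n$. Then $t_0^2/16\le\tilde R_k^2\le9R_k^2$ for $k>m$. Let $0<\eta\le1/180$. If $l\ge m$ and $\sum_{l<k\le n}a_k\le\eta$, Markov's inequality gives, with probability at least $0.9-o(1)$,

$$1-90\eta\le\Pi_l\le\Pi_{l+1}\le\dots\le\Pi_n=1.\tag{10}$$

Step 3: the case $\sum_{m<k\le n}a_k\le\eta$.

Under (10) with $l=m$, summation by parts gives

$$\left|e_n^0/\Pi_m-e_m^0+\theta(\nu_n-\nu_m)\right|\le C\eta\max_k|\nu_k-\nu_m|.$$

By (9), $|e_m^0-\theta(\nu_n-\nu_m)|\ge c\delta_n$ with probability at least $0.9$, for some $c$ that depends neither on $\eta$ nor on the step-sizes. Fix $\eta$ so small that the right-hand side above is at most $c\delta_n/2$ with probability at least $0.9$. Then $|e_n^0|\ge c\delta_n/4$ with probability at least $1/2$. By symmetry, $|e_n|\ge|e_n^0|$ with conditional probability at least $1/2$.

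Step 4: the case $\sum_{m<k\le n}a_k>\eta$.

Let $l$ be the largest index such that $\sum_{l\le k\le n}a_k>\eta$. On the events of step 2, the conditional variance of $e_n$ is at least $c\sum_{k\ge l}a_k^2\ge c\eta^2/L$. So again $|e_n|\ge c\delta_n$ with probability at least $c$.

In both cases $\Theta_n-\theta=e_n/\nu_n$, and $\nu_n\to1$ a.s. ■

## 5 Limit law of an averaged process with a constant or variable step-size

Let $g\in C^1[0,1]$, of any sign, with $\int_0^1g=1$. Define

$$Y_n=\sum_{k=1}^nw_kX_{k-1},\qquad w_k=\int_{(k-1)/n}^{k/n}g,\qquad h(t)=\int_t^1\frac{g(s)}s\,ds-1.$$

For $g=1$, this is the average of [1] up to end terms of order $1/n$. Define the centered random vectors $\zeta$ and $\xi$ by

$$\zeta=B^{-1}R\varepsilon,\qquad\xi^j=\tfrac12\theta^j\left((R^j)^2-S^2\right).$$

The asymptotic covariance of least squares is $Covar[\zeta]$.

### 5.1 Theorem

The assumptions are:

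(H1c) $(R,S)$ has moments of order 4.

(H2c) $a_k=ak^{-\alpha}$, with $a>0$ and $0\le\alpha<1$. If $\alpha=0$, then $E[(I-aRR')^2]\prec I$.

The last condition follows from assumption H3b1 of [1]. Indeed, with $b_1=E[\|RR'-B\|^2]$, H3b1 bounds the eigenvalues of this matrix by $(1-a\lambda)^2+a^2b_1<1$.

**Theorem 7** *Under H1c and H2c, $\sqrt n(\Theta_n-\theta)$ converges in distribution to a centered Gaussian vector with covariance $\Sigma(g)+\Lambda\int_0^1g^2$, where*

$$\Sigma(g)=\int_0^1Covar[g(t)\zeta+h(t)\xi]\,dt.$$

*The matrix $\Lambda\succeq0$ does not depend on $g$, and $\Lambda=0$ if $\alpha>0$.*

The term $\Lambda$ is the usual effect of a constant step-size [12]. Logarithmic kernels such as $h$ are known from the theory of forecasts with recursively estimated parameters [13].

*Proof of Theorem 7.*

Step 1: bounds in quadratic mean.

Fix $\gamma$ with $\max(1/4,\alpha/2)<\gamma<1/2$. Let $G_k$ now be the event that $\|e_N\|\le M$ and $\|v_l-\mathbf 1\|+\|\bar Z_l\|\le l^{-\gamma}$ for $N\le l\le k$. As before, $G=\bigcap_kG_k$ has probability arbitrarily close to 1.

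If $\alpha>0$, put $e_k^*=0$. By (8) and Lemma 4, on $G_{k-1}$ and for $N$ large,

$$E[\|e_k\|^2|T_k]\le(1-\lambda a_k+Ca_k^2)\|e_{k-1}\|^2+Ca_k^{3/2}\|e_{k-1}\|+Ca_k^2\le\left(1-\tfrac\lambda2a_k\right)\|e_{k-1}\|^2+Ca_k^2.$$

Since $a_{k-1}/a_k=1+o(a_k)$, this gives $E[\|e_k\|^21_{G_k}]=O(a_k)$.

If $\alpha=0$, extend the sample to negative times. By H2c, the recursion

$$e_k^*=(I-aR_kR_k')e_{k-1}^*+aR_k\varepsilon_k$$

is a contraction in $L^2$. Iterating it backwards gives a stationary, ergodic and centered solution in $L^2$. On $G_{k-1}$,

$$\|\tilde R_k\tilde R_k'-R_kR_k'\|+\|\tilde R_k\tilde\varepsilon_k-R_k\varepsilon_k\|+\|\Delta_k\|\le Ck^{-\gamma}U_k.\tag{11}$$

Subtract the two recursions. By Minkowski's inequality, the $L^2$ norm $x_k$ of $(e_k-e_k^*)1_{G_k}$ satisfies $x_k\le\varrho x_{k-1}+Ck^{-\gamma}$, with $\varrho<1$ for $N$ large.

Inequality (11) also holds for $\alpha>0$, and $\|\theta_k-\theta\|\le Ck^{-\gamma}$ on $G_k$. So in both cases

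$$E[\|X_k-\theta\|^21_{G_k}]=O(a_k),\qquad E[\|e_k-e_k^*\|^21_{G_k}]\to0.\tag{12}$$

Step 2: average of the errors.

The indices $k\le N$ contribute $O_P(1/n)$ to $Y_n$ and are omitted from the sums. By (1),

$$e_{k-1}=a_k^{-1}B_k^{-1}(X_{k-1}-X_k)+B_k^{-1}E[\tilde R_k\tilde\varepsilon_k|T_k]+M_k,$$

$$M_k=B_k^{-1}\left(\tilde R_k\tilde\varepsilon_k-E[\tilde R_k\tilde\varepsilon_k|T_k]-(\tilde R_k\tilde R_k'-B_k)e_{k-1}\right).$$

Let $P_k=w_ka_k^{-1}B_k^{-1}$. On $G$, $\|B_{k+1}-B_k\|\le CU_k/k$, so

$$\|P_k\|\le\frac C{na_k},\qquad\|P_{k+1}-P_k\|\le\frac{CU_k}{nka_k}.$$

By summation by parts, (12) and the Cauchy–Schwarz inequality,

$$E\left[\Big\|\sum P_k(X_{k-1}-X_k)\Big\|1_G\right]\le\frac Cn\left(1+\frac1{\sqrt{a_n}}+\sum_{k\le n}\frac1{k\sqrt{a_k}}\right)=o(n^{-1/2}).$$

On $G$, the weighted sum of the terms $B_k^{-1}E[\tilde R_k\tilde\varepsilon_k|T_k]$ is $O(n^{-2\gamma})=o(n^{-1/2})$.

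Put $\upsilon_k=-B^{-1}(R_kR_k'-B)e_{k-1}^*$. By (11) and (12), the martingale differences $(M_k-\zeta_k-\upsilon_k)1_{G_{k-1}}$ tend to 0 in $L^2$. Therefore

$$\sum w_ke_{k-1}=\frac1n\sum g(k/n)(\zeta_k+\upsilon_k)+o_P(n^{-1/2}).$$

Step 3: average of the targets.

Expanding $\Psi$ at $\mathbf 1$ gives $\theta_k=\theta+\frac1k\sum_{i\le k}\xi_i+O(k^{-2\gamma})$ a.s. Moreover

$$n\sum_{i<k\le n}\frac{w_k}{k-1}-1=h(i/n)+O(1/i).$$

Exchanging the sums,

$$\sum w_k\theta_{k-1}-\theta_n=\frac1n\sum h(i/n)\xi_i+o_P(n^{-1/2}).$$

Step 4: conclusion.

By (8) and steps 2 and 3,

$$\sqrt n(\Theta_n-\theta)=\frac1{\sqrt n}\sum_{k\le n}\big(g(k/n)(\zeta_k+\upsilon_k)+h(k/n)\xi_k\big)+o_P(1).$$

The pairs $(\zeta_k+\upsilon_k,\xi_k)$ are stationary ergodic martingale differences in $L^2$, so their normalized partial sums converge to a Brownian motion [14]. As $h(t)=O(1+|\log t|)$, approximating $g$ and $h$ by step functions in $L^2$ gives the Gaussian limit. Finally, $e_{k-1}^*$ is centered and independent of $(R_k,S_k)$, so $\upsilon_k$ is uncorrelated with $\zeta_k$ and $\xi_k$. The covariance is as stated, with $\Lambda=Covar[\upsilon_1]$. ■

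### 5.2 Application to the choice of the weights

For random vectors, denote $\langle x,y\rangle_B=E[x'By]$, with norm $\|\cdot\|_B$. The excess prediction error due to the slope is $(\Theta_n-\theta)'B(\Theta_n-\theta)$. After multiplication by $n$, its limit law has mean $\mathcal R(g)=Trace(B\Sigma(g))$ if $\alpha>0$, and at least $\mathcal R(g)$ if $\alpha=0$. The corresponding value for least squares is $\|\zeta\|_B^2$.

**Corollary 8** *Suppose H1c and $\|\zeta\|_B>0$, and let $\chi=\xi+\zeta/2$. Then $\mathcal R(1)=\|\zeta\|_B^2+\|\xi\|_B^2$ and*

$$\inf_g\mathcal R(g)=\|\zeta\|_B^2+\Big(\|\zeta\|_B\|\chi\|_B-\langle\zeta,\chi\rangle_B\Big).$$

*The term in parentheses is positive if $(R,S)$ has a density and $\theta\ne0$.*

*Proof of Corollary 8.* Let $\bar g(t)=\frac1t\int_0^tg$ and $D=\int_0^1\bar g^2$. Integrations by parts give

$$\int g(h+1)=\int g\bar g=\frac{1+D}2,\qquad\int(h+1)^2=2\int g(h+1),\qquad\int h=0.$$

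Hence $\int h^2=D$, $\int gh=(D-1)/2$, and

$$\mathcal R(g)=\|\zeta\|_B^2\int g^2+\left(\|\xi\|_B^2+\langle\zeta,\xi\rangle_B\right)D-\langle\zeta,\xi\rangle_B.$$

For $g=1$, $D=1$, which gives the first formula.

Put $x=\frac12+\|\chi\|_B/\|\zeta\|_B$. The coefficient of $D$ equals $x(x-1)\|\zeta\|_B^2$. Completing the square, as in the classical proof of Hardy's inequality,

$$\mathcal R(g)=\|\zeta\|_B^2\int(g-x\bar g)^2+x\|\zeta\|_B^2-\langle\zeta,\xi\rangle_B.$$

The last two terms add up to the stated infimum. For $g(t)=yt^{y-1}$ with $y>x$, the integral equals $(y-x)^2/(2y-1)$, which tends to 0 as $y$ decreases to $x$. Such a function is a limit in $L^2$ of admissible weights, and $g\mapsto\bar g$ is continuous on $L^2$ by Hardy's inequality. This proves the second formula.

If the term in parentheses vanishes, then $\xi=u\zeta$ a.s. for some real $u$. When $\theta^j\ne0$, $\xi^j-u\zeta^j$ is a polynomial in $(R,S)$ whose coefficient of $S^2$ is not zero. Its zero set has Lebesgue measure 0, so $(R,S)$ has no density. ■

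## 6 Rate of the process that uses all past observations

With one new observation per step, the third process of [1] is $X_k=X_{k-1}-a(\hat B_kX_{k-1}-\hat F_k)$, where

$$\hat B_k=\Gamma_k\Big(\frac1k\sum_{i\le k}R_iR_i'-\bar R_k\bar R_k'\Big)\Gamma_k,\qquad\hat F_k=\Gamma_k\Big(\frac1k\sum_{i\le k}R_iS_i-\bar R_k\bar S_k\Big)\frac1{s_k}.$$

It standardizes all past observations again at each step, so Theorem 2 does not apply to it. Denote $\hat\theta_n$ the least squares slope.

**Proposition 9** *Suppose $0<a<1/\lambda_{max}$, where $\lambda_{max}$ is the largest eigenvalue of $B$. Then $s_n\Gamma_nX_n=\hat\theta_n+O_P(1/n)$. Under H1b, this estimator is therefore $\sqrt n$-consistent, with asymptotic covariance $Covar[\zeta]$.*

*Proof of Proposition 9.* Let $t_k=\hat B_k^{-1}\hat F_k$, so that $s_k\Gamma_kt_k=\hat\theta_k$. The vector $t_k$ is a function of the empirical moments of orders 1 and 2, and this function is smooth near their limits. So there exist constants $C$ and $\varrho<1$, and an a.s. finite $N$, such that for $k>N$

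$$\|t_k-t_{k-1}\|\le CU_k/k,\qquad\|I-a\hat B_k\|\le\varrho$$

in the spectral norm. From $X_k-t_k=(I-a\hat B_k)(X_{k-1}-t_k)$, we obtain

$$\|X_n-t_n\|\le\varrho^{n-N}\|X_N-t_N\|+C\sum_{k\le n}\varrho^{n-k}U_k/k.$$

The last sum has expectation $O(1/n)$. The second assertion is the usual central limit theorem for $\hat\theta_n$. ■

## 7 Examples

The values below are computed from the preceding results, not from simulations.

**Student noise.** Let $R$ be Gaussian, $\theta\ne0$, and $\varepsilon$ an independent multiple of a Student variable with 3 degrees of freedom. The best rate of affine procedures is $n^{-3/7}$, attained with $a_k=ak^{-6/7}$. The third process has the rate $n^{-1/2}$.

**One Gaussian regressor.** Let $(R,S)$ be Gaussian with correlation $\theta$, $|\theta|<1$. Then $\|\zeta\|_B^2=1-\theta^2$ and $\|\xi\|_B^2=-\langle\zeta,\xi\rangle_B=\theta^2(1-\theta^2)$. Hence $x=1$ and uniform weights are optimal. For $\alpha>0$, the asymptotic variance is that of least squares multiplied by $1+\theta^2$.

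**Two Gaussian regressors.** Let $(R,S)$ be Gaussian with $p=2$, $B=I$, $E[\varepsilon^2]=\sigma^2$ and $\theta^1=\theta^2$. Then

$$\|\zeta\|_B^2=2\sigma^2,\qquad\|\xi\|_B^2=\frac{1-\sigma^4}2,\qquad\langle\zeta,\xi\rangle_B=-\sigma^2(1-\sigma^2),$$

$$\inf_g\mathcal R(g)=\sigma\sqrt{1-\sigma^2+\sigma^4}+2\sigma^2-\sigma^4.$$

As $\sigma\to0$, the risk of the uniform average tends to $1/2$. The best weights give a risk of order $\sigma$, against $2\sigma^2$ for least squares. The loss of efficiency is thus unbounded even for uncorrelated Gaussian regressors (Table 1).

**Table 1. Asymptotic risk divided by that of least squares (two Gaussian regressors, $\alpha>0$).**

| $\sigma$ | Uniform average | Best weights | Third process |
|---|---|---|---|
| 0.5 | 1.94 | 1.78 | 1 |
| 0.1 | 26.0 | 5.97 | 1 |
| 0.01 | 2501 | 51.0 | 1 |

## 8 Conclusion

Standardizing each observation once, with running variances, has a cost that tuning cannot remove. For a non-zero slope and independent noise, a moment of order 4 of the noise is necessary for an affine procedure to be $\sqrt n$-consistent. With tails of order $t^{-r}$, $2<r<4$, and regressors no heavier, the optimal rate is exactly $n^{-r/(r+4)}$. With moments of order 4, smoothly weighted averages recover the rate $n^{-1/2}$, but at best with the constant of Corollary 8.

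These bounds concern a class of algorithms, not the information in the data. They do not cover methods that are nonlinear in the recent standardized responses, such as the rescaling of the weights in [3], or methods that standardize the past again. In the setting of Corollary 3, some such departure from the affine class is necessary to match least squares, and the third process of [1] provides one.
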